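# Near Instance-Optimal Learning-based Testing of Randomly Labelled Reactive Systems with Few Hidden Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based testing (LBT) generates test cases by combining model inference with model checking. It is usually evaluated against random testing. We compare it with every possible tester. In our setting the transition graph and its outputs are arbitrary, and at each state the inputs are assigned to the outgoing edges by an independent, uniformly random bijection. The competing tester is adaptive, is computationally unbounded, and knows the graph.

We describe an LBT algorithm, IKP, which does not know the graph. Suppose the competitor finds an error using $q$ tests of length at most $h$, where $h$ is at least twice the number of states. Then IKP finds an error, with almost the same probability, using $q\,h^{2\rho}$ tests times a polynomial factor. Here $\rho$ bounds the number of states needed to break the cycles among *hidden* states. These are the unlearned states that a random input string separates from some learned state with probability below $\eta$, and the polynomial depends on $1/\eta$. The same assumptions give a provable criterion for test termination. We show that a factor $h^{\Omega(\rho)}$ is unavoidable, and that the result fails for worst-case input labels.

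## 1 Introduction

In learning-based testing, the outcomes of earlier tests are generalised to a model of the system under test (SUT), and a model checker searches this model for the next test [9, 12]. Sindhu [13] gives a learning algorithm IKL for this purpose. It infers a deterministic Kripke structure as a product of components, and its correctness theorem applies once the tests have reached every live state.

That theorem does not say whether the tests will reach those states in reasonable time. Three questions arise from [13].

(1) LBT beats random testing in experiments. Could some other use of test outcomes be much better still?

(2) Testing is stopped there when the hypothesis has stayed unchanged over a window of queries. A window of 50 worked in all ten experiments, and a theory of the right size is left open. What does a given window guarantee?

(3) How should the prefix tree of earlier queries be used to choose between broad and deep search?

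We answer these questions, up to polynomial factors, for randomly labelled systems with few hidden cycles. The answers concern a new algorithm, IKP (Incremental Kripke Probing), and not IKL itself.

The rest of Section 1 describes the benchmark, the results and earlier work. Section 2 fixes notation and Section 3 defines IKP. Sections 4 and 5 analyse its random tests and the tests of a competitor. Section 6 proves the main theorems, and Section 7 applies them to convergence. Section 8 shows that neither assumption can be dropped, and Section 9 concludes.

### 1.1 A Benchmark for Black-Box Testing

Worst-case analysis says little about question (1), because combination locks force every tester to use exponentially many tests [2, 11]. Comparison with the best tester for one fixed SUT says nothing, because that tester already knows a failing input.

There is a natural benchmark between these two. Erasing the inputs from the edges of a deterministic Kripke structure leaves a graph with outputs on its states. We give this graph to the competitor and choose the input labels at random. The competitor knows where the errors are and what every output means. It has only to discover which input takes which edge.

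On some graphs this takes a linear number of tests, and on others an exponential number. We ask for one algorithm that is close to the optimum on each graph without being told the graph.

### 1.2 Results and Method

IKP learns with observation tables. When the model checker has no test to offer, IKP chooses a node of its prefix tree, continues with a random string, and appends a distinguishing suffix. It keeps this *probe* only if the outcome refutes the hypothesis. It stops when the hypothesis has survived $w$ probes.

Assume random labels, and let $h$, $\rho$ and $\eta$ be as in the abstract. With $w=q\,h^{2\rho}\cdot\mathrm{poly}$, each of the following holds except with a small prescribed probability.

- **Termination (Theorem 6.3).** After IKP stops and returns a hypothesis, a tester with $q$ further tests of length at most $h$ does not refute it, even given the graph and the whole log of IKP.
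- **Error discovery (Theorem 6.4).** If a tester with this budget finds a violation of the requirement, so does IKP.
- **Convergence (Theorem 7.1).** If a tester with this budget learns the SUT exactly, so does IKP, without an equivalence oracle.

We have $\rho=0$ if, for example, every cycle other than a self-loop passes through the initial state or through a state with a unique output. The results also cover products of $k$ independently labelled components. The cost is then polynomial in $k$ and the component size, although the SUT may have exponentially many states.

The main difficulty is that a probe which passes still carries information. Given the log, the labels of unlearned states are no longer uniform, and the competitor might exploit this. Restarting from every state that any probe has visited does not repair the argument, since the set of starting points would then grow with the window.

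We therefore never condition on the log. We fix a path of the graph, and show that all labellings of this path which leave it unlearned produce the *same* log. This bounds the chance that the competitor follows the path by a multiple of the chance that a random walk does. The bounds can then be summed over exponentially many paths.

### 1.3 Literature Survey

Black box checking [12] combines Angluin's L\* algorithm [3] with the W-method of Vasilevskii [17] and Chow [6]. Its cost is exponential in the number of extra states, that is, states missing from the hypothesis. Vaandrager and Melse [16] prove that such test suites are complete for much larger fault domains, in which all states lie close to a state cover. The cost is then exponential in that distance. We bound neither the distance nor, beyond the total size, the number of extra states.

Tests of the form "access string, random string, distinguishing suffix" are well established. See Yannakakis and Lee [18] for worst-case analysis, and Smeenk et al. [14] for their use in learning. Angluin's replacement of equivalence queries by sampling [3] guarantees accuracy under the sampling distribution. Our guarantee is against an adaptive tester that has seen the hypothesis. Learning a product one component at a time comes from [9, 10, 13]. Thus the ingredients of IKP are known, and our contribution is the optimality theorem and its limits.

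Arbitrary graphs with random *outputs* or *state labels* have been studied by Trakhtenbrot and Barzdin [15], Freund et al. [7] and Angluin et al. [4]. Such randomness tends to make states easy to distinguish. Here the outputs are arbitrary, and a combination lock remains exponentially hard.

Comparison with an algorithm that knows the instance up to a symmetry follows Afshani, Barbay and Chan [1] and Grossman, Komargodski and Naor [8]. Lemma 6.1 is close in spirit to stable sample compression [5]. We know of no earlier instance optimality theorem for active automata learning or LBT.

## 2 Mathematical Preliminaries and Notation

Let $\Sigma$ be an input alphabet of size $d\ge2$. We write $\varepsilon$ for the empty string and $\mathit{Pref}$ for prefix closure. A *factor* of a string is a contiguous, possibly empty, substring.

A *deterministic Kripke structure* $\mathcal A=(V,\Sigma,\delta,v_0,\lambda)$ has a finite state set $V$, a transition function $\delta$, an initial state $v_0$, and an output function $\lambda$ with bit vectors as values. We extend $\delta$ to strings as $\delta^*$. The *trace* $\mathit{tr}_v(y)$ is the sequence of outputs of all states visited when $y$ is read from $v$, including $v$ itself.

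Two states are *equivalent* if they have the same traces on all strings. Two structures are equivalent if their initial states are. A *test* executes a string from the initial state and returns its trace. A string *refutes* a hypothesis $H$ if its traces in $H$ and in the SUT differ.

**2.1. Definition.** A *Kripke graph* $G$ is a finite directed multigraph with an initial state, an output at each state, and exactly $d$ edges leaving each state. A *labelling* $\pi$ gives, for each state $v$, a bijection $\pi_v$ from $\Sigma$ to the edges leaving $v$. This determines a deterministic Kripke structure $G^\pi$. In a *random labelling* the $\pi_v$ are independent and uniform.

**2.2. Definition.** A *system* is a list $G_1,\dots,G_k$ of Kripke graphs, each with at most $n$ states, where $n\ge2$. Its SUT is the direct product
$$\mathcal A=G_1^{\pi_1}\times\dots\times G_k^{\pi_k}$$
under independent random labellings. All components read the same input, and a test returns all $k$ traces.

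The case $k=1$ assumes no decomposition. Throughout, we fix a *horizon* $h\ge2n$.

**2.3. Definition.** A *$(q,h)$-tester* is a randomised adaptive procedure which, whatever answers it receives, executes at most $q$ tests, each of length at most $h$. It may depend on $G_1,\dots,G_k$, and its computation is unrestricted.

A *requirement* declares some pairs (input string, trace) to be *violations*. We consider input strings of length at most $h$. A *model checker* is a deterministic procedure that returns a violating input of a given hypothesis, if there is one.

A *loop* is an edge from a state to itself. A *cycle* always has length at least two, so loops are not cycles. A *path* is a walk with no repeated state.

**2.4. Definition.** A set $X$ of states has *cycle number* at most $\rho$ if, for every walk inside $X$, some set of at most $\rho$ states meets every cycle formed from edges of that walk.

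In particular, this holds if deleting $\rho$ states from $X$ leaves no cycle.

## 3 Architecture of the IKP Algorithm

IKP keeps one observation table for each component. We describe one table and omit the component index.

A table consists of a prefix-closed set $P$ and a suffix-closed set $E$, both containing $\varepsilon$. For a state $v$ put
$$\mathit{row}(v)=\big(\lambda(\delta^*(v,e))\big)_{e\in E}.$$
For a string $y$ put $\mathit{row}(y)=\mathit{row}(\delta^*(v_0,y))$. The rows of $P\cup P\Sigma$ are found by testing the strings of $(P\cup P\Sigma)E$.

As in L\* [3], we *complete* the table by applying the following steps, in a fixed deterministic order, until neither applies.

- If $y\in P$, $\sigma\in\Sigma$, and $\mathit{row}(y\sigma)$ is not the row of a string in $P$, add $y\sigma$ to $P$.
- If $y,y'\in P$ have equal rows, but the rows of $y\sigma$ and $y'\sigma$ differ at $e$, add $\sigma e$ to $E$.

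A complete table defines a hypothesis $H$. Its states are the rows of $P$, its initial state is $\mathit{row}(\varepsilon)$, its transitions are $\delta_H(\mathit{row}(y),\sigma)=\mathit{row}(y\sigma)$, and the output of a row is its entry at $\varepsilon$. To *refine* the table with a refuting string $y$ is to add $\mathit{Pref}(y)$ to $P$ and complete again. The next facts are standard [3].

**3.1. Proposition.**

(i) *In $H$, each $y\in P$ leads to $\mathit{row}(y)$. From any state $\omega$ of $H$, each $e\in E$ leads to the output $\omega(e)$.*

(ii) *Starting from $P=E=\{\varepsilon\}$, there are at most $n-1$ completion steps and at most $n-1$ refinements. Also $|E|\le n$, and every string of $E$ is shorter than $n$.*

**Proof.** Part (i) follows by induction on $|y|$ and on $|e|$, using prefix and suffix closure.

For (ii), $P$ has at most $n$ distinct rows, and each completion step increases their number. If a refinement with $y$ did not increase it, then $E$ and $H$ would be unchanged. By (i), $H$ would give the correct output on every prefix of $y$, a contradiction. Finally, each step adds at most one string to the suffix-closed set $E$. ∎

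**3.2. Definition.** The *prefix tree* of the table is $C=\mathit{Pref}((P\cup P\Sigma)E)$. Put $B=C\cup C\Sigma$. To draw a *probe*, choose independently and uniformly
$$b\in B,\qquad \ell\in\{0,\dots,2dh-1\},\qquad e\in E.$$
Then choose $r\in\Sigma^\ell$ uniformly. The probe is $bre$.

**Algorithm 1: IKP, with horizon $h$ and window $w$.**

1. For each component $c$, set $P_c=E_c=\{\varepsilon\}$, complete the table, and mark $c$ unstable.
2. Model check $H=H_1\times\dots\times H_k$. If no string is returned, go to step 3. Otherwise test the returned string $y$. If the outcome is a violation, **report** it and stop. If not, refine with $y$ each $H_c$ that $y$ refutes, mark these components unstable, and repeat step 2.
3. If all components are stable, **pass**: stop and return $H$.
4. Take the first unstable component $c$. Test independent probes for $c$ until one refutes $H_c$ or $w$ have failed to do so. In the first case, refine $H_c$ with that probe. In the second, mark $c$ stable. Go to step 2.

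Probes that do not refute the hypothesis never enter the table. This differs from IKL, which adds the prefixes of every input string.

The *log* of a run lists its tests and their recorded outcomes. For table entries and probes of component $c$, only the trace of component $c$ is recorded. For model checker tests, all traces are recorded.

**3.3. Proposition.** *Every table satisfies $|B|\le12d^3n^3h$. IKP stops after at most $knw+7kd^2n^2h$ tests, each of length $O(dnh)$. Apart from the model checker calls, it runs in time $w\cdot\mathrm{poly}(k,d,h)$, counting operations on outputs at unit cost.*

**Proof.** A probe extends a string of $P$ by at most
$$(n+1)+(2dh-1)+(n-1)\le3dh-1$$
symbols. A model checker test has length at most $h$. By Proposition 3.1,
$$|P|\le1+(n-1)3dh\le3dnh.$$
Hence $|P\cup P\Sigma|\le6d^2nh$. Since $C=(P\cup P\Sigma)\mathit{Pref}(E)$ and $|\mathit{Pref}(E)|\le n^2$, we get $|B|\le2d|C|\le12d^3n^3h$.

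Each component has at most $6d^2n^2h$ table entries and at most $n$ hypotheses. Each hypothesis receives at most $w$ probes. Every model checker test ends the run or causes a refinement, so there are at most $kn$ of them. The stated bounds follow. ∎

We can now state our assumption on cycles.

**3.4. Definition.** Fix a labelled component, a complete table, and $0<\eta\le1$. A state is *covered* if a string of $C$ reaches it. It is *extra* if it is equivalent to no covered state. An extra state $v$ is *hidden* if some covered state $s$ satisfies
$$\Pr_{r\in\Sigma^h}\big[\mathit{tr}_v(r)\ne\mathit{tr}_s(r)\big]<\eta .$$
A passing run is *$(\rho,\eta)$-tame* if, at its end, the hidden states of each component have cycle number at most $\rho$. A system is $(\rho,\eta)$-tame if all its passing runs are, for every labelling and window.

**3.5. Proposition.**

(i) *Suppose that each $G_c$ has no cycle after deleting its initial state, all states whose output is unique in $G_c$, and at most $\rho$ other states. Then the system is $(\rho,1)$-tame.*

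(ii) *Suppose that under a given labelling, any two inequivalent states of a component have different traces on at least a fraction $\eta$ of $\Sigma^h$. Then every passing run on this labelling is $(0,\eta)$-tame, whatever cycles the graphs contain.*

**Proof.** (i) The initial state is covered. An uncovered state with a unique output differs from each covered state on every string. So neither is hidden. In (ii), no state is hidden. ∎

## 4 Detection by Random Probes

In Sections 4 and 5 we fix one component, an arbitrary labelling, and a complete table with hypothesis $H$.

Call a string $y$ *aligned* if it leads $H$ to the state $\mathit{row}(y)$. If $y$ is not aligned, then by Proposition 3.1(i) the string $ye$ refutes $H$ for some $e\in E$.

**4.1. Definition.** A state $z$ is *suspect* if $\mathit{row}(z)$ is a state of $H$ and at least one of the following holds:

(a) $\mathit{row}(\delta(z,\sigma))\ne\delta_H(\mathit{row}(z),\sigma)$ for some $\sigma\in\Sigma$;

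(b) $z$ is extra and not hidden.

**4.2. Definition.** Let $\deg(v)$ be the number of edges leaving $v$ that are not loops. For a path $\gamma$, let $U(\gamma)$ be the set of its states other than the last. Define
$$\mathit{wt}(\gamma)=\prod_{v\in U(\gamma)}\frac1{\deg(v)},\qquad p(x,z)=\sum_{\gamma\text{ a path from }x\text{ to }z}\mathit{wt}(\gamma).$$
Paths using different parallel edges are distinct. The empty path gives $p(z,z)=1$.

A string *follows* $\gamma$ if its walk from the first state of $\gamma$, with loops deleted, begins with $\gamma$.

The numbers $p(x,z)$ depend only on the graph. Whether a given string follows $\gamma$ depends only on the labels at $U(\gamma)$.

**4.3. Detection Lemma.** *Suppose a string of $B$ reaches $x$, the state $z$ is suspect, and $p(x,z)\ge\theta$, where $0<\theta\le1$. Then a probe refutes $H$ with probability at least*
$$\kappa(\theta)=\frac{\theta\eta}{48\,d^5n^4h^2}.$$

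**Proof.** Generate $r$ as the first $\ell$ symbols of an infinite uniformly random string $R$. Read $R$ from $x$, and let $\tau$ be the first time it reaches $z$.

The probability that $R$ follows a path $\gamma$ from $x$ to $z$ is $\mathit{wt}(\gamma)$. These events are disjoint, because no such path is a prefix of another. The time spent at a state $v$ has mean $d/\deg(v)$ and is independent of the edge by which $v$ is left. So, given that $R$ follows $\gamma$, the mean of $\tau$ is at most $dn\le dh/2$. Markov's inequality gives
$$\Pr[\tau\le dh]\ge\theta/2 .$$

We first dispose of one case. Suppose $z$ satisfies (b). Choose $u\in P$ with $\mathit{row}(u)=\mathit{row}(z)$, and let $s$ be the covered state it reaches. The traces of $s$ and $z$ differ on at least a fraction $\eta$ of $\Sigma^h$. Hence one of $s,z$ differs from the state $\mathit{row}(z)$ of $H$ on at least a fraction $\eta/2$.

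If $s$ does, the choices $b=u$ and $\ell=h$ already give refutation probability at least $\eta/(4dh|B|)\ge\kappa(\theta)$. So in case (b) we may assume that $z$ does.

Now let $b\in B$ reach $x$. Condition on choosing this $b$, on a value $\tau\le dh$, and on the first $\tau$ symbols of $R$. Let $y$ be $b$ followed by these symbols. The rest of $R$ is still uniform. There are three cases.

- If $y$ is not aligned, then for $\ell=\tau$ the probe refutes $H$ with probability at least $1/n$.
- If $y$ is aligned and (a) holds for $\sigma$, then $y\sigma$ is not aligned. For $\ell=\tau+1$ the probability is at least $1/(dn)$.
- If $y$ is aligned and (b) holds, then for $\ell=\tau+h$ the probability is at least $\eta/2$.

Each of these values of $\ell$ is less than $2dh$, and each probability is at least $\eta/(dn)$. Therefore a probe refutes $H$ with probability at least
$$\frac1{|B|}\cdot\frac\theta2\cdot\frac1{2dh}\cdot\frac\eta{dn}.$$
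This is at least $\kappa(\theta)$ by Proposition 3.3. ∎

## 5 The Structure of Refuting Tests

We next extract from any refuting string a route to a suspect state that passes only through hidden states.

Let $\mathit{Cut}(y)$ be the set of concatenations of $\rho+1$ factors of $y$. A string of length at most $h$ has at most $h(h+1)/2+1\le h^2$ factors. So for $|y|\le h$,
$$|\mathit{Cut}(y)|\le h^{2\rho+2}.$$

**5.1. Lemma.** *Let $W$ be the walk of a string $y$ from $x$ to $z$. Suppose $z$ occurs only at the end of $W$, and all other states of $W$ lie in a set of cycle number at most $\rho$. Then some string of $\mathit{Cut}(y)$ follows a path from $x$ to $z$ that uses only states of $W$.*

**Proof.** Call a walk *straight* if only loops occur between any two visits to the same state. Deleting the loops of a straight walk leaves a path. Call a walk from $x$ to $z$ a *splice* if it is a concatenation of at most $\rho+1$ straight contiguous pieces of $W$. It suffices to find a straight splice.

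We first show that a splice exists. Choose a set $Z$ of at most $\rho$ states, not containing $z$, that meets every cycle formed from edges of $W$.

The first piece runs from $x$ to the first visit to $Z$, or to the end of $W$ if there is none. Whenever a piece ends at $u\in Z$, the next piece starts at the *last* visit of $W$ to $u$. It runs to the next visit to $Z$, or to the end of $W$. No state of $Z$ ends two pieces, so there are at most $\rho+1$ pieces.

Within a piece, a state of $Z$ can occur only once, and only as an endpoint. A piece that is not straight would therefore contain a cycle avoiding $Z$, which is impossible. So we have a splice.

Now take a shortest splice. If it is not straight, it visits some state twice with a non-loop edge in between. These visits do not lie in a common piece. Delete the part between them. This shortens one piece at its end, shortens a later piece at its start, and removes any pieces in between. The result is a shorter splice, a contradiction. ∎

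**5.2. Extraction Lemma.** *Suppose the hidden states have cycle number at most $\rho$, and $y$ refutes $H$. Then there is a path $\gamma$ from a state $x$ to a state $z$ such that:*

(i) *a string of $B$ reaches $x$, and $z$ is suspect;*

(ii) *every state of $U(\gamma)$ is hidden;*

(iii) *a string of $\mathit{Cut}(y)$ follows $\gamma$.*

**Proof.** Write $y=\sigma_1\sigma_2\cdots$, and let $\omega_i$ be the state of $H$ after $i$ symbols. Put $u_0=v_0$. For $i\ge1$, let $u_i$ be a covered state equivalent to $\delta(u_{i-1},\sigma_i)$ if there is one. Otherwise let $u_i=\delta(u_{i-1},\sigma_i)$. Thus $u_i$ is equivalent to the true state after $i$ symbols, and it is either covered or extra.

We have $\mathit{row}(u_0)=\omega_0$. Since $y$ refutes $H$ and $\varepsilon\in E$, there is a least $i$ with $\mathit{row}(u_{i+1})\ne\omega_{i+1}$. Equivalent states have equal rows, so $u_i$ is suspect by (a).

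Let $j\le i$ be least such that $u_j$ is suspect, and put $z=u_j$. Let $m\le j$ be greatest such that $u_m$ is covered. If $m=j$, take $x=z$ and the empty path.

Otherwise $u_{m+1},\dots,u_j$ are all extra, so none of them was obtained by replacement. Hence a string of $C\Sigma$ reaches $x=u_{m+1}$, and these states form the walk of $\sigma_{m+2}\cdots\sigma_j$ from $x$.

For $m<l<j$, the state $u_l$ is extra, its row is the state $\omega_l$ of $H$, and it is not suspect. By (b), it must be hidden. Also $u_l\ne z$, because $z$ is suspect. Lemma 5.1 now gives the required path. ∎

## 6 Optimality of IKP

We now use the randomness of the labelling. The first lemma is the reason for discarding probes that agree with the hypothesis, and for starting probes from the whole prefix tree.

**6.1. Independence Lemma.** *Fix the random choices of IKP, a component $c$, and a set $U$ of its states. Let $\pi,\pi'$ be labellings of the system that differ only at states of $U$. Suppose both runs pass, and neither ends with a state of $U$ covered. Then the two runs have the same log.*

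**Proof.** Suppose the logs agree up to some point. With its random choices fixed, IKP takes the same next action in both runs. Suppose this action is to test $y$. The traces of the components other than $c$ agree. So we need only consider the case where the trace of $c$ is recorded.

Suppose first that, in at least one run, $y$ belongs to the final prefix tree $C_c$. In that run the walk of $y$ visits only covered states, so it avoids $U$. The walk is then the same under both labellings, and the traces agree.

Otherwise $y$ is not a table entry of $c$, so it is a probe or a model checker test. It refutes $H_c$ in neither run, since a passing run would have added it to $P_c$. Both traces therefore equal the trace of the current hypothesis $H_c$, which is common to the two runs.

The lemma follows by induction on the length of the log. ∎

**6.2. Lemma.** *Fix a string $y$ and a path $\gamma$. If the labels at $U(\gamma)$ are independent and uniform, then $y$ follows $\gamma$ with probability at most $\mathit{wt}(\gamma)$.*

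**Proof.** Reveal the labels in the order of $\gamma$. Suppose $y$ has followed $\gamma$ as far as $v\in U(\gamma)$. The unread suffix of $y$ is determined by the earlier labels, and $\pi_v$ is still uniform. By symmetry, each of the $\deg(v)$ non-loop edges is equally likely to be the one by which this suffix first leaves $v$. So the next edge of $\gamma$ is taken with probability at most $1/\deg(v)$. Multiplying these bounds gives the result. ∎

For an error probability $0<\beta<1$, define
$$w(q)=\left\lceil q\cdot\frac{96\,k\,d^5n^6\,h^{2\rho+4}}{\beta\eta}\,\ln\frac{2kn}\beta\right\rceil .$$

**6.3. Termination Theorem.** *Take any system with a random labelling, and let $h\ge2n$. Run IKP with window $w\ge w(q)$. If it passes, run any $(q,h)$-tester $T$, giving it the graphs and the log. Then*
$$\Pr\big[\text{IKP passes, its run is }(\rho,\eta)\text{-tame, and a test of }T\text{ refutes }H\big]\le\beta .$$
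*The probability is over the labelling and the random choices of IKP and $T$.*

**Proof.** Put
$$M=q\,h^{2\rho+2},\qquad \theta=\frac{\beta}{2kn^2M}.$$
Call a pair $(x,z)$ of states of one component *near* if $p(x,z)\ge\theta$, and *far* otherwise. This depends only on the graphs.

*Near pairs.* Let $N$ be the event that some component is marked stable while it has a near pair $(x,z)$ in which a string of $B$ reaches $x$ and $z$ is suspect.

Condition on the labelling and on the history up to the start of the probing of some hypothesis. If such a pair exists, then by Lemma 4.3 the hypothesis survives $w$ probes with probability at most $e^{-\kappa(\theta)w}$. At most $kn$ hypotheses are probed. By the choice of $w$,
$$\Pr[N]\le kn\,e^{-\kappa(\theta)w}\le\beta/2 .$$

*Far pairs.* For a passing run, let $Y$ be the set of tests that $T$ would execute if all its tests were answered by $H$. Put $Y^*=\bigcup_{y\in Y}\mathit{Cut}(y)$. Then $|Y^*|\le M$, and $Y^*$ is determined by the log and the random choices.

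For a path $\gamma$ in a component, let $F_\gamma$ be the event that IKP passes, no state of $U(\gamma)$ is covered at the end, and some string of $Y^*$ follows $\gamma$. We claim that
$$\Pr[F_\gamma]\le M\cdot\mathit{wt}(\gamma).\tag{1}$$

Fix the random choices of IKP and $T$, and all labels outside $U(\gamma)$. Consider those labellings of $U(\gamma)$ for which IKP passes and leaves $U(\gamma)$ uncovered. If there are none, $F_\gamma$ cannot occur. Otherwise, by Lemma 6.1, they all give the same log, and hence the same set $Y^*$. Call this set $Y_0$.

The set $Y_0$ is determined by what we have fixed, and $F_\gamma$ implies that a string of $Y_0$ follows $\gamma$. We have not conditioned on the labels at $U(\gamma)$, so they are still independent and uniform. Lemma 6.2 and a union bound over $Y_0$ give (1).

Let $F$ be the union of the events $F_\gamma$ over all paths whose endpoints form a far pair. There are at most $kn^2$ pairs, so
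$$\Pr[F]\le M\sum_{(x,z)\text{ far}}p(x,z)\le M\,kn^2\theta=\beta/2 .$$

*Conclusion.* Suppose IKP passes, the run is tame, and $T$ refutes $H$. Let $y$ be the first refuting test of $T$. All earlier answers agreed with $H$, so $y\in Y$.

The string $y$ refutes some $H_c$. Apply Lemma 5.2 to this component, obtaining a path $\gamma$ from $x$ to $z$. If $(x,z)$ is near, then $N$ has occurred. If it is far, then $F_\gamma$ has occurred, because hidden states are not covered. So the event of the theorem is contained in $N\cup F$. ∎

The proof uses random labels only at hidden states. Suppose the labels on some fixed set $V_0$ are chosen arbitrarily and revealed to $T$. The theorem then still holds for tame runs in which no state of $V_0$ ends up hidden. One sums (1) only over paths with $U(\gamma)\cap V_0=\emptyset$.

**6.4. Optimality Theorem.** *Take a $(\rho,\eta)$-tame system with a random labelling, a horizon $h\ge2n$, and any requirement. Suppose some $(q,h)$-tester, which may know the graphs, executes a violating test with probability $\alpha$.*

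(i) *IKP with any window $w\ge w(q)$ reports a violation with probability at least $\alpha-\beta$.*

(ii) *If IKP is run afresh with windows $1,2,4,\dots$, then with probability at least $\alpha-\beta$ it reports a violation within*
$$q\cdot h^{2\rho}\cdot\mathrm{poly}(k,d,h,1/\eta,1/\beta)$$
*tests. This procedure needs no knowledge of the graphs or of $q,\rho,\eta,\beta$.*

**Proof.** If IKP passes, then $H$ has no violation, so every violating test refutes $H$. By Theorem 6.3, the probability that the tester succeeds and IKP passes is at most $\beta$. Since IKP either passes or reports a violation, this proves (i).

For (ii), apply (i) to the first window that is at least $w(q)$. Then sum the bound of Proposition 3.3 over this run and the earlier ones. ∎

The bound is linear in $q$. For bounded $\rho$ and inverse-polynomial $\eta$, the overhead therefore stays polynomial even when the best tester needs exponentially many tests.

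## 7 Detecting Convergence

We return to question (2). In this section the requirement has no violations, so IKP acts as a learner and always passes. By Proposition 3.3 its running time is then $w$ times a polynomial.

**7.1. Convergence Theorem.** *Take a $(\rho,\eta)$-tame system with a random labelling, and let $h\ge2n$. Suppose some $(q,h)$-tester, which may know the graphs, outputs a structure equivalent to the SUT with probability $\alpha$. Then IKP with window $w\ge w(q+1)$ returns a hypothesis equivalent to the SUT with probability at least $\alpha-\beta$.*

**Proof.** Let $T$ run the given tester and compare its output with $H$. If they differ on a string of length at most $h$, then $T$ tests one such string. This is a $(q+1,h)$-tester.

Suppose the given tester is correct and $H$ is not. Then some $H_c$ is inequivalent to its component. Both have at most $n$ states, so they differ on a string shorter than $2n$ [11]. Hence $T$ refutes $H$. By Theorem 6.3 this has probability at most $\beta$. ∎

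So, for bounded $\rho$ and inverse-polynomial $\eta$, a system that can be learned from polynomially many tests of polynomial length can be learned in polynomial time, and by one fixed algorithm. The linear dependence of the window on $q$ cannot be improved.

**7.2. Proposition.** *For $q=2^m$ with $m\ge2$, there is a Kripke graph with $m+2$ states and no cycle for which $q$ tests of length $m$ always identify the SUT. On this graph, IKP with window $w$ returns a wrong hypothesis with probability at least $1-w/q$.*

**Proof.** Take a binary combination lock $l_0,\dots,l_m$. For $i<m$, the state $l_i$ has one edge to $l_{i+1}$ and one to a sink. The sink and $l_m$ have only loops, and only $l_m$ has output 1.

The labelling defines a uniform password in $\Sigma^m$, which exhaustive search finds. The first hypothesis of IKP is constant. Each of its probes begins with the password with probability at most $1/q$. ∎

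Thus, for tame systems, the smallest window that is reliable against $q$ tests with error $\beta$ lies between $(1-\beta)q$ and $w(q+1)$, when $q\ge4$ is a power of two.

## 8 Necessity of the Assumptions

In this section $k=1$ and $\Sigma=\{0,1\}$. A tester is *oblivious* if it does not depend on the graph. The requirement is that a designated error output never occurs.

### 8.1 Hidden Cycles

On a cycle, a tester that knows the graph can repeat its choices at some states while varying them at others. This helps even when the outputs reveal nothing.

**8.1.1. Theorem.** *Let $\rho\ge1$ and $K\ge\max(\rho,2)$. There are numbers $n,h$ with $2n\le h\le16K^6$, and a family of $(\rho,1)$-tame Kripke graphs with at most $n$ states, such that under random labelling:*

(i) *for each graph, a single test of length $h$ finds the error with probability at least $3/4$;*

(ii) *for each oblivious tester using $t$ tests of any length, there is a graph on which it finds the error with probability at most $tK^{-\rho}\le t\,(h/16)^{-\rho/6}$.*

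**Proof.** Put $m=\lceil\log_2(4\rho K)\rceil$. We divide the input into *rounds*. A round consists of $\rho K$ blocks of $m$ symbols, indexed by the pairs $(i,j)$ with $1\le i\le\rho$ and $1\le j\le K$.

For $s\in\{1,\dots,K\}^\rho$, the graph $G_s$ has $\rho$ stages, a trap state, and an error state $z_{\rho+1}$. The last two have only loops, and only the error state has output 1. Stage $i$ reads a round starting from a state $z_i$. The initial state is $z_1$. Stage $i$ behaves as follows.

- A block $(i',j)$ with $i'\ne i$ is skipped by a chain of states joined by parallel edges.
- The block $(i,j)$ is read by a lock of $m$ states. Each has a forward edge, and an edge into a chain that skips the rest of the block. The lock is *opened* if all $m$ forward edges are taken.
- Opening lock $(i,s_i)$ leads into a chain that skips the rest of the round and ends at $z_{i+1}$. Opening any other lock leads to the trap.
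- If no lock is opened, the round ends at $z_i$.

Every cycle passes through one of $z_1,\dots,z_\rho$, so the graph is tame by Proposition 3.5(i). It has at most $n=3\rho^2Km+2$ states. Put $h=\rho^2Km2^m$. Since $8\le2^m<8\rho K$ and $m\le2K$, we have $2n\le h\le16K^6$. Under random labelling, the locks have independent uniform passwords in $\Sigma^m$.

(i) Use $\rho2^m$ rounds. In round $a$, fill each block $(i,s_i)$ with the binary representation of $a\bmod2^m$, and fill all other blocks with $0^m$.

With probability at least $1-\rho K2^{-m}\ge3/4$, no lock leading to the trap has password $0^m$. In that case each stage is passed within $2^m$ rounds.

(ii) Choose $s$ uniformly and fix the random choices of the tester. All outputs are 0 until the error is found. So until then the tester works through a fixed list of $t$ strings.

Fix one of these strings and all the passwords. The values $s_1,\dots,s_{i-1}$ determine whether and when the string enters stage $i$, and which lock of that stage, if any, it opens first. The stage is passed only if this lock has index $s_i$. This has conditional probability at most $1/K$.

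So each string reaches the error with probability at most $K^{-\rho}$. A union bound and averaging over $s$ complete the proof. ∎

Together with Theorem 6.4, this shows that the cost of not knowing the graph is $h^{\Theta(\rho)}$ in this range of parameters. For $K=\rho$ it is exponential in a power of $h$, so no oblivious tester has polynomial overhead on all graphs.

### 8.2 Worst-Case Labels and Projection

**8.2.1. Proposition.** *For each $m\ge1$ there is a family of Kripke graphs with $3m+1$ states, no cycle, and two output bits, called echo and error, such that:*

(i) *under random labelling, IKP finds the error with probability at least $1-\beta$ using $\mathrm{poly}(m,1/\beta)$ tests;*

(ii) *under random labelling, a tester that sees only the error bit succeeds in $t$ tests with probability at most $t2^{-m}$, even if it knows the graph;*

(iii) *a tester that knows the graph succeeds in $m+1$ tests on every labelling, but every oblivious tester using $t$ tests succeeds with probability at most $t2^{-m}$ on some graph and labelling.*

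**Proof.** For $s\in\{0,1\}^m$, take states $l_0,\dots,l_m$, and states $u_{i,a}$ for $1\le i\le m$ and $a\in\{0,1\}$. The initial state is $l_0$. The echo bit is 0 at $l_0$, is $s_i$ at $l_i$, and is $a$ at $u_{i,a}$. The error bit is set only at $l_m$.

The state $l_{i-1}$ has edges to $l_i$ and $u_{i,1-s_i}$. The state $u_{i-1,a}$ has edges to $u_{i,0}$ and $u_{i,1}$. States at level $m$ have only loops.

A tester that knows $s$ and can reach $l_{i-1}$ learns the label of the edge to $l_i$ from the echo bit of one test. So it reaches $l_m$ within $m+1$ tests. This proves the first part of (iii), and Theorem 6.4 with $\rho=0$, $\eta=1$ gives (i).

Without the echo bit, the SUT is a lock with a uniform password of length $m$. This gives (ii).

Finally, label every non-loop edge by the echo bit of its target. The SUT then echoes its first $m$ inputs, and a test reveals only whether it begins with $s$. Choosing $s$ uniformly gives the rest of (iii). ∎

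Part (ii) applies to random testing, which does not use outputs to choose tests. It also applies to any learner that projects the SUT onto the variables of the requirement, as proposed in [13]. Projection shrinks the model, but on this family it raises the number of tests from polynomial to exponential. For this reason IKP learns all outputs.

## 9 Conclusions

For randomly labelled systems whose hidden states have bounded cycle number, automata learning with random probes finds errors, and converges, within a polynomial factor of the best tester that knows the transition graph. A window of passing probes then certifies the hypothesis against a proportional number of optimally chosen tests. Section 8 shows that both random labelling and a restriction on cycles are needed.

Several limitations remain. The polynomial in $w(q)$ is large, and we have not tried to make it a practical window size. The termination guarantee needs an upper bound on the number of states, and we do not know whether this can be replaced by the size of the hypothesis. Finally, the input labels of real software are correlated between states. It would be useful to know how much correlation among hidden states the theorems can tolerate.

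## References

1. P. Afshani, J. Barbay, T. M. Chan. Instance-optimal geometric algorithms. *J. ACM* 64(1), 2017.
2. D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control* 51(1), 1981.
3. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2), 1987.
4. D. Angluin, L. Becerra-Bonache, A. H. Dediu, L. Reyzin. Learning finite automata using label queries. *ALT*, 2009.
5. O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
6. T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Trans. Software Engineering* 4(3), 1978.
7. Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire, L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation* 138(1), 1997.
8. T. Grossman, I. Komargodski, M. Naor. Instance complexity and unlabeled certificates in the decision tree model. *ITCS*, 2020.
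9. K. Meinke, M. A. Sindhu. Incremental learning-based testing for reactive systems. *TAP*, 2011.
10. J. Moerman. Learning product automata. *ICGI*, 2018. arXiv:1705.02850.
11. E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, Princeton University Press, 1956.
12. D. Peled, M. Y. Vardi, M. Yannakakis. Black box checking. *FORTE/PSTV*, 1999.
13. M. A. Sindhu. An efficient model inference algorithm for learning-based testing of reactive systems. arXiv:2008.06268, 2020.
14. W. Smeenk, J. Moerman, F. Vaandrager, D. N. Jansen. Applying automata learning to embedded control software. *ICFEM*, 2015.
15. B. A. Trakhtenbrot, Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.
16. F. Vaandrager, I. Melse. New fault domains for conformance testing of finite state machines. *CONCUR*, 2025. arXiv:2410.19405.
17. M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics* 9(4), 1973.
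18. M. Yannakakis, D. Lee. Testing finite state machines: fault detection. *J. Computer and System Sciences* 50(2), 1995.
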